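# The Critical Cost Level for Smooth Optimal Path-Following with Cheap Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinite horizon optimal path-following is studied for control-affine vehicles with a quadratic cost whose control weight $\epsilon^2$ is small. Approximate dynamic programming methods for this problem assume a continuously differentiable value function. Suppose that the data are smooth and uniformly bounded, the virtual target law is fixed, the linearization is uniformly controllable, and the input vector fields fail to be involutive somewhere on the path. The largest cost level below which the assumption holds is then shown to be $(\ell^*+o(1))\epsilon^2$ as $\epsilon\to0$. The constant $\ell^*$ is given by a Riccati equation and a frequency-domain inequality involving Lie brackets. Below this level the optimal control is unique. Above it, the optimal policy has jumps whose size does not vanish with $\epsilon$, and smooth functions that converge uniformly to the value function cannot have Bellman errors that converge uniformly to zero. For a kinematic unicycle with diagonal weights, an explicit formula approximates the value function on both sides of the critical level. Its relative error vanishes as $\epsilon$ and the path error tend to zero at any relative rate.

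## I. Introduction

A path-following controller brings a vehicle onto a geometric path and moves it along the path at a prescribed speed. The error is often measured from a virtual target whose progress depends on the state of the vehicle [2]. Walters, Kamalapurkar, Andrews, and Dixon [1] combined this construction with an infinite horizon quadratic cost and learned the policy of a unicycle by approximate dynamic programming (ADP). As in ADP for regulation [3] and tracking [4], the value function is assumed to be continuously differentiable on the operating region. This assumption is what allows a neural network to approximate the solution of the Hamilton-Jacobi-Bellman (HJB) equation with a small Bellman error. The question addressed here is where it holds.

For regulation, the result in [5] gives smoothness in a neighborhood of unspecified size. Particular problems with nonsmooth value functions are analyzed in [6], [7]. For a nonholonomic vehicle at rest, continuous static feedback cannot stabilize a point [8], quadratic costs can fail in predictive control [9], and inverse optimal designs are used to avoid the HJB equation [10]. A unicycle that moves along a path has a controllable linearization, so those obstructions do not apply to it directly.

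The cheap control limit, in which the state weight dominates the control weight, is the classical setting for exact statements about optimal performance. Linear systems are treated in [11] and classes of nonlinear systems in [12], and path-following is compared with tracking in [13]. In [14], the growth of minimizing control sequences is estimated for noncommuting inputs. The limit also matters for learning. Its computational consequences are studied in [15], and the gain conditions in [1] call for a sufficiently large state weight. These results do not locate the loss of smoothness.

The difficulty is that a nonholonomic vehicle has two ways to remove a lateral error $y$. It can head toward the path, at a cost of order $y^2$. It can also oscillate its inputs, as in parallel parking, at a cost of order $\epsilon|y|$. The linearization contains only the first, and the two act on different time scales.

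In this paper, the competition between them is shown to determine the region of smoothness. Under Assumptions 1 and 2, Theorem 2 gives the exact asymptotic cost level at which differentiability is lost, for any number of states and inputs. The level is of order $\epsilon^2$ if and only if a Lie bracket of two input fields leaves their span at some point of the path. Regulation and tracking problems of the same form are included. For the unicycle with diagonal weights, Theorem 1 gives an explicit approximation of the value function that remains valid beyond this level.

Several ingredients are classical. The frequency-domain inequality is a quantitative form of Goh's condition [16] and an instance of the test for periodic operation in [17]. The fixed point argument is related to that of [8], and the semiconcavity argument follows the approach of [21], with constants that are here uniform in $\epsilon$.

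## II. Vehicle Model

Let $v>0$ and $\kappa$ be the desired speed and the path curvature at the virtual target, and let $\omega\triangleq\kappa v$. The target is located by its nominal travel time $\tau\in\mathbb R$, which is related to arc length by $ds_p=v\,d\tau$. In the Serret-Frenet frame, the along-track error $s$, heading error $\theta$, and lateral error $y$ of a unicycle satisfy

$$
\begin{aligned}
\dot s&=(v+v_e)\cos\theta-c\,(v-\omega y), &\qquad \dot\theta&=\omega+w_e-c\,\omega,\\
\dot y&=(v+v_e)\sin\theta-c\,\omega s, & \dot\tau&=c,
\end{aligned}\tag{1}
$$

where $v_e,w_e$ are the deviations from the nominal inputs. The virtual target law of [1] is $c=\cos\theta+k_1s/v$, and $c\equiv1$ gives trajectory tracking. The coordinate $\tanh(k_2s_p)$ used in [1] is a smooth reparametrization of $\tau$ and has no effect on differentiability.

More generally, consider

$$
\dot e=f(e,\tau)+g(e,\tau)u,\qquad \dot\tau=c(e,\tau),\tag{2}
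$$

where $e=(x,y)\in\mathbb R^m\times\mathbb R^d$ and $u\in\mathbb R^m$. The full state is $\zeta\triangleq(e,\tau)$, and superscripts $x$ and $y$ denote the two blocks of $f$ and $g$.

**Assumption 1.** The functions $f,g,c$ are smooth. For some $r_0>0$, they and each of their derivatives are bounded on $\{|e|\le r_0\}\times\mathbb R$. Moreover, $f(0,\tau)=0$, $c(0,\tau)=1$, $g^x(0,\tau)=I$, and $g^y(0,\tau)=0$.

The conditions on $g$ mean that the coordinates are chosen so that $x$ is the directly actuated part of the error. Let $A(\tau)\triangleq\partial_yf^y(0,\tau)$ and $B(\tau)\triangleq\partial_xf^y(0,\tau)$.

**Assumption 2.** For some $T>0$, the controllability Gramians of $(A,B)$ over the intervals of length $T$ are uniformly positive definite.

For the unicycle, $x=(s,\theta)$, $A=0$, and $B=[-\omega\;\;v]$. With either law above, both assumptions hold if $\inf v>0$ and $v,\omega$ are smooth and bounded together with each of their derivatives.

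For $p\in\mathbb R^d$, define the skew-symmetric matrix

$$
\Omega(p,\tau)_{ij}\triangleq p^T\big(\partial_{x_i}g^y_j-\partial_{x_j}g^y_i\big)(0,\tau).
$$

Its entries are the components along $p$ of the Lie brackets $[g_i,g_j]$ of the columns of $g$. Hence, $\Omega\equiv0$ exactly when these brackets lie in the span of the input fields at every point of the path.

## III. Formulation of Optimal Control Problem

The cost and the value function are

$$
J=\int_0^\infty r\,dt,\qquad r\triangleq e^TQe+\epsilon^2u^TRu,\qquad V(\zeta)\triangleq\inf_uJ .
$$

The symmetric weights $Q(\tau)$ and $R(\tau)$ are uniformly positive definite, smooth, and bounded together with each of their derivatives. None of $f,g,c,Q,R$ depends on $\epsilon$. Smoothness is studied on the sets

$$
\mathcal S_\ell\triangleq\{\zeta:V(\zeta)<\ell\epsilon^2\},
$$

which are invariant under optimal motion. For a critic $\hat V$ and an actor $\hat u$, the Bellman error is

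$$
\delta\triangleq r(\zeta,\hat u)+\partial_e\hat V\,(f+g\hat u)+\partial_\tau\hat V\,c .
$$

A prime denotes $d/d\tau$. The *reduced problem* treats $X$ as the input of $Y'=AY+BX$ and minimizes $\int E^TQE\,d\tau$, where $E=(X,Y)$. By Assumption 2 and linear quadratic theory [18], its value is $W(Y,\tau)=Y^TP(\tau)Y$, where $P$ is bounded and uniformly positive definite. The Riccati equation for $P$ states that

$$
\partial_\tau W+\partial_YW\,(AY+BX)+E^TQE\ge0,\tag{3}
$$

with equality for a linear feedback $X=K(\tau)Y$. The matrices $K$ and $K'$ are bounded, and the feedback is uniformly exponentially stabilizing.

Let $Q_x$ be the upper left $m\times m$ block of $Q$. Define

$$
\mathcal K(\tau)\triangleq\Big\{p:\;Q_x+\varpi^2R+\tfrac{i\varpi}{2}\Omega(p,\tau)\succeq0\ \ \forall\varpi\in\mathbb R\Big\},
$$

$$
\ell^*\triangleq\inf\Big\{\tfrac14p^TP(\tau)^{-1}p:\;\tau\in\mathbb R,\ p\notin\mathcal K(\tau)\Big\}.\tag{4}
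$$

The sets $\mathcal K(\tau)$ contain a common ball about the origin, so $\ell^*>0$. A nonzero Hermitian matrix $i\Omega$ has a negative eigenvalue, so $\ell^*<\infty$ if and only if $\Omega\not\equiv0$.

Near the path, $c\ge1/2$ and $g^x$ is invertible. After decreasing $r_0$, the parameter $\tau$ can therefore serve as time and $x'$ as the input. A trajectory written in this way is called an *arc*, and it satisfies

$$
y'=a(e,\tau)+b(e,\tau)x',\qquad J=\int L\,d\tau,\qquad L=\nu^T\mathcal A(e,\tau)\nu,\tag{5}
$$

where $\nu\triangleq(e,\epsilon x')$ and

$$
a=Ay+Bx+O(|e|^2),\qquad b=g^y(g^x)^{-1}=O(|e|),\qquad \mathcal A=\operatorname{diag}(Q,R)+O(\epsilon+|e|).
$$

The derivatives of $a,b,\mathcal A$ are bounded uniformly in $\epsilon$.

Let $\mathcal D_M\triangleq\{\zeta:|x|^2<M\epsilon,\ |y|<M\epsilon\}$. In what follows, $\|\cdot\|$ is the $L^2$ norm, and $C,\underline c$ are positive constants that do not depend on $\epsilon$ or $\tau$. The constants, and how small $\epsilon$ must be, may depend on $M$ and $\ell$ when these are present.

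**Lemma 1.** *(a) If $J/\epsilon$ is sufficiently small, a trajectory of cost $J$ satisfies $|e|^2\le CJ/\epsilon$ and $|y|\le C(\sqrt J+J/\epsilon)$ at all times. If $V/\epsilon$ is sufficiently small, an optimal arc exists.*

*(b) On $\mathcal D_M$, $V\le C\epsilon^2$ and $V(0,y,\tau)\le(1+C\epsilon)W(y,\tau)$.*

*Proof.* (a) Where $|e|\le r_0$, $\big|\frac{d}{dt}|e|^2\big|\le C(|e|^2+|e||u|)\le Cr/\epsilon$. A finite cost implies $\liminf_{t\to\infty}|e|=0$, so $\min(|e|,r_0)^2\le CJ/\epsilon$ at all times. By (5), the variation of $y$ on a unit interval is at most $C(\sqrt J+J/\epsilon)$. Since $\|y\|^2\le CJ$, the bound on $y$ follows. A minimizing sequence is bounded in $H^1$, so a subsequence converges weakly and locally uniformly. The limit is optimal because the constraint is affine and $L$ is convex in $x'$.

(b) Starting from $(0,y,\tau_0)$, impose $x=\chi Ky$ with $\chi=\min\{1,(\tau-\tau_0)/\epsilon\}$. For $|y|\le C\epsilon$, (5) can be solved for $y'$. During the first $\epsilon$ units of time, $y'=O(|y|)$ and $L=O(|y|^2)$. Afterward, $y'=(A+BK)y+O(|y|^2)$, and equality in (3) gives $L=-(1+O(\epsilon))W'$. This proves the second bound. From any point of $\mathcal D_M$, moving $x$ linearly to zero in time $\epsilon$ costs $O(\epsilon^2)$ and changes $y$ by $O(\epsilon)$, which proves the first. ∎

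Thus, each $\mathcal S_\ell$ lies in some $\mathcal D_M$, and optimal arcs from $\mathcal D_M$ stay in some $\mathcal D_{M'}$.

## IV. Approximate Solution

This section concerns the unicycle (1), with any virtual target law that satisfies Assumption 1. Let $R=I$ and $e^TQe=\alpha^2s^2+\beta^2\theta^2+\gamma^2y^2$, where $\alpha,\beta,\gamma>0$ are constants. Then $N\triangleq1/P$ satisfies

$$
N'=\gamma^2N^2-\Gamma,\qquad\Gamma\triangleq\omega^2/\alpha^2+v^2/\beta^2 .\tag{6}
$$

Let $\mu\triangleq\alpha+\beta$, $D\triangleq\operatorname{diag}(\alpha,\beta)$, $\rho\triangleq x^TDx$, and $z\triangleq\mu y-\alpha s\theta$. The approximate value function is

$$
V_0\triangleq\min_{\eta\in\mathbb R}\Big\{\epsilon\sqrt{\rho^2+4(z-\mu\eta)^2}+P\eta^2\Big\}.\tag{7}
$$

The first term is the cost of a fast maneuver to the lateral offset $\eta$, and the second is the reduced cost from there. The square root is a weighted form of the squared Korányi gauge of the Heisenberg group (cf. [19]).

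**Theorem 1.** *For the unicycle with these weights, under Assumptions 1 and 2, there exist $C,n_0>0$ such that, for all $\tau$,*

$$
|V-V_0|\le Cn^{1/4}V_0\qquad\text{whenever}\qquad n\triangleq\epsilon+|x|^2+|y|\le n_0 .
$$

*Proof.* Let $\mathcal V$ be the value of $V_0$ at the initial state. Since $V_0$ is comparable to $\epsilon|x|^2+\min(y^2,\epsilon|y|)$, the quantity $\epsilon+\mathcal V/\epsilon$ is comparable to $n$. By the minimax theorem,

$$
V_0=\max_{|\lambda|\le1}\big\{\epsilon\sqrt{1-\lambda^2}\,\rho+2\epsilon\lambda z-\epsilon^2\mu^2N\lambda^2\big\},\tag{8}
$$

and the optimizers in (7) and (8) are related by $\eta=\epsilon\mu N\lambda$.

From (1), $y'=(v+s'-\omega y)\tan\theta-\omega s$, so

$$
z'=\beta\theta s'-\alpha s\theta'+\mu(v\theta-\omega s)+O\big(|\theta||e|+|\theta|^3|s'|\big).\tag{9}
$$

Where $|e|^2\le Cn$, $L=(1+O(\sqrt n))L_0$, with $L_0\triangleq|Dx|^2+\gamma^2y^2+\epsilon^2|x'|^2$. For a pair $(\varsigma,\lambda)$, let $\Theta\triangleq\begin{bmatrix}\varsigma&\lambda\\-\lambda&\varsigma\end{bmatrix}$. Then

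$$
\varsigma\rho'+2\lambda(\beta\theta s'-\alpha s\theta')=2x'^T\Theta Dx .\tag{10}
$$

*Lower bound.* It suffices to consider an arc with $J\le2\mathcal V$, for which $|e|^2\le Cn$ by Lemma 1. Let $\lambda_0$ be the maximizer in (8) at the initial state, and define

$$
(\varsigma,\lambda)=\Big(\sqrt{1-\lambda_0^2},\,\lambda_0\Big)\exp\Big(-\gamma^2\int_{\tau_0}^\tau N\Big),\qquad\eta=\epsilon\mu N\lambda,\qquad\bar x=\epsilon\mu\lambda\Big(\frac{\omega}{\alpha^2},-\frac{v}{\beta^2}\Big),
$$

$$
S\triangleq\epsilon\varsigma\rho+2\epsilon\lambda z-P\eta^2-2\epsilon x^T\Theta D\bar x .
$$

These definitions and (6) give

$$
2\epsilon\lambda\mu(v\theta-\omega s)=-2x^TD^2\bar x,\qquad2\epsilon\lambda'\mu y=-2\gamma^2\eta y,\qquad-(P\eta^2)'=\gamma^2\eta^2+|D\bar x|^2 .
$$

Using (9) and (10),

$$
L_0+S'=|D(x-\bar x)|^2+\epsilon^2|x'|^2+2\epsilon x'^T\Theta D(x-\bar x)+\gamma^2(y-\eta)^2+O(nL_0+\epsilon\eta^2).
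$$

The explicit terms on the right have a nonnegative sum because $|\Theta|\le1$. Furthermore, $S(\tau_0)=(1+O(\sqrt\epsilon))\mathcal V$, $S\to0$ as $\tau\to\infty$, and $\|\eta\|^2\le C\mathcal V$. Integration yields $J\ge(1-C\sqrt n)\mathcal V$.

*Upper bound.* Fix $\vartheta=n^{1/4}$. Let $\eta$ be the minimizer in (7) at the initial state, and write

$$
\big(\rho,\,2(z-\mu\eta)\big)=\Lambda(\cos\psi,\sin\psi),\qquad|\psi|\le\pi/2,
$$

so that $\mathcal V=\epsilon\Lambda+P\eta^2$. Consider the following maneuver.

1. If $\cos\psi<\vartheta$, move $x$ linearly in time $\epsilon$ to a point with $\rho=\vartheta\Lambda$, and replace $\psi$ by the nearest angle with cosine $\vartheta$.
2. Follow $\epsilon x'=-\Theta Dx$, with $(\varsigma,\lambda)=(\cos\psi,\sin\psi)$, for a time $\epsilon/\vartheta^2$.
3. Move $x$ linearly to zero in time $\epsilon$.

During step 2,

$$
\epsilon\rho'=-2\cos\psi\,|Dx|^2,\qquad\epsilon(\beta\theta s'-\alpha s\theta')=-\sin\psi\,|Dx|^2,\qquad\epsilon|x'|=|Dx| .
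$$

Hence, $\rho$ is multiplied by at most $\exp(-\underline c/\vartheta)$, and $\int2|Dx|^2=\epsilon\Lambda(1+O(\vartheta))$. In steps 1 and 3, $|x|^2\le C\vartheta\Lambda$. Over the whole maneuver,

$$
\int\big(|Dx|^2+\epsilon^2|x'|^2\big)=\epsilon\Lambda(1+O(\vartheta)),\qquad\int(\beta\theta s'-\alpha s\theta')=\mu\eta-z(\tau_0)+O(\vartheta\Lambda).
$$

The duration is at most $3\epsilon/\vartheta^2\le3\vartheta^2$, and $\Lambda\le C\vartheta^4$. While $|y|\le1$, the remaining terms of (9) therefore integrate to $O(\vartheta\sqrt{\mathcal V}+\Lambda^2)$. It follows that $|y|\le C(\sqrt{\mathcal V}+\Lambda)$ throughout and that $\int y^2\le C\vartheta^2\mathcal V$.

The maneuver thus costs at most $\epsilon\Lambda+C\vartheta\mathcal V$. It ends at a point $(0,y_1,\tau_1)$ with

$$
|y_1-\eta|\le C\vartheta\big(\sqrt{\mathcal V}+\mathcal V/\epsilon\big),\qquad\text{and hence}\qquad V_0(0,y_1,\tau_1)\le P\eta^2+C\vartheta\mathcal V .
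$$

Since $P\eta^2\le\epsilon^2\mu^2\sup N$, the maneuver at least halves $V_0$ if $\mathcal V>4\epsilon^2\mu^2\sup N$. Repeat it, with the same $\vartheta$, until this inequality fails, and then perform it once more. For that last maneuver, $|y_1|\le C\epsilon$ and $W(y_1,\tau_1)\le P\eta^2+C\vartheta\mathcal V$, so Lemma 1(b) completes the trajectory. The excess costs are dominated by a geometric series, and the total cost is at most $1+C\vartheta$ times the initial value of $V_0$. ∎

## V. Smoothness Analysis

The general system (2) is now considered under Assumptions 1 and 2. Write the linear part of $b$ as $b_1[x]+b_2[y]$, and replace $y$ by $y-\frac12b_1[x]x-b_2[y]x$. This local change of coordinates fixes the points with $x=0$ and preserves (5) and Lemma 1. In the new coordinates,

$$
b(e,\tau)x'=\mathcal B(x,x')+O(|e|^2)x',\qquad\text{where}\quad p^T\mathcal B(x,x')=\tfrac12x^T\Omega(p,\tau)x' .\tag{11}
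$$

A function is *semiconcave* with constant $C$ if subtracting $C|\cdot|^2$ makes it concave. The following properties are inherited from concave functions [20, Ch. 3].

- The supergradients at a point form the convex hull of the limiting gradients, that is, the limits of gradients at nearby points.
- A supergradient of the restriction to an affine subspace extends to a full supergradient.
- The function is differentiable wherever a smooth function touches it from below. It is $C^1$ if the supergradient is unique everywhere.
- Under locally uniform convergence with a common constant, limits of supergradients are supergradients.

**Lemma 2.** *On the rescaled set $\mathcal D_M$, the function $\Phi_\epsilon(X,Y,\tau)\triangleq\epsilon^{-2}V(\epsilon X,\epsilon Y,\tau)$ is Lipschitz and semiconcave, with constants independent of $\epsilon$.*

*Proof.* Let $e$ be an optimal arc from a point of $\mathcal D_M$, with the time origin shifted to its start. For $\sigma\in[0,3T]$, let $l=1-\sigma/(3T)$ and $\chi=\sigma(3T-\sigma)$, and let $\Psi(\sigma)$ be the transition matrix of $A$ from $\sigma$ to $3T$.

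For small $q=(X_0,Y_0,h)$ and $w\in\mathbb R^d$, define a new arc whose error at time $\sigma+hl$ is $(\hat x,\epsilon\hat Y)$, where

$$
\hat x=x+\epsilon\big(lX_0+\chi B^T\Psi^Tw\big),\qquad\hat Y(0)=y(0)/\epsilon+Y_0,
$$

$$
\frac{d\hat Y}{d\sigma}=\frac1\epsilon\Big[\Big(1-\frac h{3T}\Big)a+b\,\frac{d\hat x}{d\sigma}\Big],
$$

and $a,b$ are evaluated on the new arc. The right side and its first two derivatives in $(\hat Y,q,w)$ are bounded by

$$
C(1+|\hat Y|)(1+|x|/\epsilon)(1+|x'|).
$$

The product of the last two factors has a bounded integral, since $\|x\|\le C\epsilon$ and $\|x'\|\le C$. By Gronwall's inequality, $\hat Y$ and its first two derivatives in $(q,w)$ are uniformly bounded.

At $(q,w)=0$, a unit variation of $w$ produces $\tilde X=\chi B^T\Psi^Tw$ and, by (11),

$$
\tilde Y'=A\tilde Y+B\tilde X+\mathcal B(\tilde X,x')+O\big(|e|(1+|x'|)\big).
$$

The last term contributes $O(\epsilon)$ to $\tilde Y(3T)$. So does $\mathcal B(\tilde X,x')$, after an integration by parts, because $\tilde X$ vanishes at both ends. Therefore,

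$$
\partial_w\hat Y(3T)=\int_0^{3T}\chi\,\Psi BB^T\Psi^T\,d\sigma+O(\epsilon),
$$

which has a uniformly bounded inverse by Assumption 2.

The implicit function theorem provides $w(q)$, on a ball of fixed radius and with bounded $C^2$ norm, for which the new arc rejoins $e$ at time $3T$. Along the new arc, $\nu/\epsilon$ and its first two derivatives in $q$ are bounded in $L^2$. By (5), its cost divided by $\epsilon^2$ has bounded $C^2$ norm in $q$. Thus, at every point, $\Phi_\epsilon$ is touched from above on a ball of fixed radius by a function of bounded $C^2$ norm. Both claims follow. ∎

For a covector $\Pi=(\Pi_x,\Pi_y,\Pi_\tau)$, define the Hamiltonian

$$
H(\zeta,\Pi)\triangleq\min_{x'}\big\{L+\Pi_x^Tx'+\Pi_y^T(a+bx')+\Pi_\tau\big\}.
$$

The Bellman error satisfies $\delta\ge cH(\zeta,\nabla\hat V)$ for every actor. The minimizer $U(\zeta,\Pi)$ is affine in $(\Pi_x,\Pi_y)$, and completing the square gives

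$$
H=\Pi_\tau+L|_{x'=0}+\Pi_y^Ta-\epsilon^2U^T\mathcal RU,\tag{12}
$$

where $\mathcal R$ is the lower right block of $\mathcal A$.

Since $V$ is locally Lipschitz and $L$ is coercive in $x'$, dynamic programming gives $H(\zeta,\nabla V)=0$ wherever $V$ is differentiable in $\mathcal D_M$. Hence, $H=0$ for limiting gradients, and $H\ge0$ for all supergradients by concavity. Lemma 2, (12), and the relation $\Pi_x=-\partial_{x'}L-b^T\Pi_y$ at the minimizer then show that every supergradient satisfies

$$
|\Pi_y|\le C\epsilon,\qquad|\Pi_\tau|\le C\epsilon^2,\qquad\epsilon|U|+|\Pi_x|/\epsilon\le C(|x|+\epsilon).\tag{13}
$$

Integrating the bound on $\Pi_x$ gives

$$
|\Phi_\epsilon(X,Y,\tau)-\Phi_\epsilon(0,Y,\tau)|\le C\epsilon(1+|X|)^2 .\tag{14}
$$

**Lemma 3.** *Every optimal arc from $\mathcal D_M$ has a costate $\Pi_e=(\Pi_x,\epsilon p)$ that is, at each time, the $e$-component of a supergradient of $V$. With $\mathcal L\triangleq L+\epsilon p^T(a+bx')$,*

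$$
\Pi_e'=-\partial_e\mathcal L,\qquad\Pi_x=-\partial_{x'}\mathcal L,\tag{15}
$$

$$
|\nu|\le C\sqrt\epsilon,\qquad\|\nu\|\le C\epsilon,\qquad|p|\le C,\qquad|p'|\le C(1+|\nu|/\epsilon).\tag{16}
$$

*Moreover, at each point of the arc,*

$$
\tfrac14p^TP^{-1}p\le V/\epsilon^2+C\sqrt\epsilon .\tag{17}
$$

*Proof.* Fix $\tau_1>\tau_0$ and a smooth function that touches $V(\cdot,\tau_1)$ from above at $e(\tau_1)$. The arc is a local minimizer of the free endpoint problem with this terminal cost. Differentiation with respect to $x'\in L^2$ gives (15) on $[\tau_0,\tau_1]$. The costate at time $\tau$ is the gradient of the remaining cost with $x'$ held fixed, which touches $V(\cdot,\tau)$ from above. Letting $\tau_1\to\infty$ along a subsequence gives a costate on the half-line. Since $x'=U$, (16) follows from (13), (15), and Lemma 1.

By (15), every $\tilde e=(\tilde x,\tilde y)\in H^1$ satisfies

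$$
\Pi_e(\tau_0)^T\tilde e(\tau_0)=\int_{\tau_0}^\infty\big(\partial_e\mathcal L\,\tilde e+\partial_{x'}\mathcal L\,\tilde x'-\epsilon p^T\tilde y'\big)\,d\tau ,\tag{18}
$$

where the integral is understood as an improper one. Let $\tilde e$ be the optimal trajectory of the reduced problem from $Y=\frac12P(\tau_0)^{-1}p(\tau_0)$. Both $\tilde e$ and $\tilde e'$ decay exponentially. By (5) and (11), the integrand in (18) is

$$
2e^TQ\tilde e+\epsilon p^T\mathcal B(\tilde x,x')+O\big((\epsilon+|\nu|)\,|\nu|\,(|\tilde e|+|\tilde e'|)\big).
$$

By (16), the last term integrates to $O(\epsilon^{3/2})$. The same holds for the middle term after an integration by parts. Since also $|\Pi_x|\le C\epsilon^{3/2}$,

$$
p(\tau_0)^TY\le\frac2\epsilon\int e^TQ\tilde e+C\sqrt\epsilon\le\frac1{\epsilon^2}\int e^TQe+Y^TPY+C\sqrt\epsilon .
$$

Finally, $\int e^TQe\le(1+C\sqrt\epsilon)V$. This gives (17) at $\tau_0$, and the same argument applies at any later time. ∎

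Inequality (17) bounds the costate by the cost. The next lemma shows that the Lie brackets impose a second bound.

**Lemma 4.** *Let $\epsilon\to0$ along a sequence, and consider optimal arcs from points of $\mathcal D_M$ with a fixed $\tau_0$.*

*(a) Every limit point of $p(\tau_0)$ lies in $\mathcal K(\tau_0)$.*

*(b) If $|x(\tau_0)|=\varrho\sqrt\epsilon$ for a fixed $\varrho>0$, the distance from $x'(\tau_0)$ to the ray $\{\lambda x(\tau_0):\lambda\ge0\}$ tends to infinity.*

*Proof.* Let $\xi_\epsilon(t)=\epsilon^{-1/2}x(\tau_0+\epsilon t)$. By (16), $\xi_\epsilon$ and $\dot\xi_\epsilon$ are bounded in $L^2$ and in $L^\infty$. Differentiating the second equation in (15) gives $\epsilon^2x''=O(\sqrt\epsilon)$, so $\ddot\xi_\epsilon$ is bounded as well. Along a subsequence, $p(\tau_0)\to\bar p$ and $\xi_\epsilon\to\xi\in H^1(0,\infty)$ locally in $C^1$. With coefficients frozen at $\tau_0$, define

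$$
\mathcal I(\xi)\triangleq\int\big(\xi^TQ_x\xi+\dot\xi^TR\dot\xi+\bar p^T\mathcal B(\xi,\dot\xi)\big)\,dt .
$$

For a small $\varphi\in C_c^\infty(0,t_1)$, replace $\xi_\epsilon$ by $\xi_\epsilon+\varphi$. By (11), this changes $y/\epsilon$ at $t_1$ by $\Delta(\varphi)+o(1)$, where

$$
\Delta(\varphi)=\int\big(\mathcal B(\xi+\varphi,\dot\xi+\dot\varphi)-\mathcal B(\xi,\dot\xi)\big)\,dt .
$$

By (16), $p(\tau_0+\epsilon t_1)\to\bar p$. Optimality of the arc and semiconcavity at its endpoint therefore give, in the limit,

$$
\mathcal I(\xi+\varphi)-\mathcal I(\xi)+C|\Delta(\varphi)|^2\ge0,
$$

where $C$ does not depend on $t_1$. Scaling $\varphi$ to zero shows that $\xi$ solves the Euler-Lagrange equation of $\mathcal I$. The inequality then reads $\mathcal I(\varphi)+C|\Delta(\varphi)|^2\ge0$.

Translating $\varphi$ toward $t=\infty$ removes the part of $\Delta$ that is linear in $\varphi$, because $\xi\in H^1$. Scaling once more gives $\mathcal I(\varphi)\ge0$. By density, $\mathcal I\ge0$ on $H^1(\mathbb R)$, and by Plancherel's theorem this means $\bar p\in\mathcal K(\tau_0)$.

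If (b) fails, the subsequence can be chosen so that $\dot\xi(0)=\lambda\xi(0)$ with $\lambda\ge0$ and $|\xi(0)|=\varrho$. The Euler-Lagrange equation is linear with constant coefficients, so $\xi_1\triangleq\dot\xi-\lambda\xi$ is also an $H^1$ solution, and $\xi_1(0)=0$. Integration by parts gives $\mathcal I(\xi_1)=0$. The extension of $\xi_1$ by zero thus minimizes $\mathcal I$ on $H^1(\mathbb R)$. It therefore solves the equation on the whole line and vanishes identically. Then $\xi(t)=\exp(\lambda t)\xi(0)$, which contradicts $\xi\in L^2$. ∎

Let $\mathcal U(\zeta)$ be the set of initial velocities $x'$ of the optimal arcs from $\zeta$. For fixed $\epsilon$, this map is bounded on $\mathcal D_M$ and has a closed graph. Indeed, solutions of (5) and (15) depend continuously on their initial data, and a limit of optimal arcs is optimal by Fatou's lemma and the continuity of $V$. Where $V$ is differentiable, $\mathcal U=\{U(\zeta,\nabla V)\}$. Consequently, $U(\zeta,\Pi)\in\mathcal U(\zeta)$ for every limiting gradient $\Pi$.

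By Lemmas 1 and 2 and (14), every sequence $\epsilon\to0$ has a subsequence along which $\Phi_\epsilon$ converges locally uniformly to a locally semiconcave function $\Phi(Y,\tau)$, with $0\le\Phi\le W$.

**Lemma 5.** *Let such a limit $\Phi$ be differentiable at $(Y,\tau)$. Suppose that, for some $\varrho>0$, the diameters of the sets $\mathcal U(x,\epsilon Y,\tau)$ with $|x|\le\varrho\sqrt\epsilon$ tend uniformly to zero along the subsequence. Then there exists $E=(X,Y)$ such that*

$$
\partial_\tau\Phi+\partial_Y\Phi\,(AY+BX)+E^TQE=0 .\tag{19}
$$

*Proof.* Let $d_\epsilon\to0$ strictly exceed these diameters. Since the graph of $\mathcal U$ is closed, each point of the ball $|x|\le\varrho\sqrt\epsilon$ has a neighborhood on which all optimal velocities lie within $d_\epsilon$ of one vector. A partition of unity gives a continuous field $\bar U(x)$ that is within $d_\epsilon$ of every element of $\mathcal U(x,\epsilon Y,\tau)$.

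If $\bar U$ had no zero, Brouwer's theorem would give a fixed point of $x\mapsto\varrho\sqrt\epsilon\,\bar U/|\bar U|$. For small $\epsilon$, this contradicts Lemma 4(b).

At a zero of $\bar U$, choose a limiting gradient $\Pi$ of $V$. Then $H=0$ and $|U|\le d_\epsilon$, so (12) gives

$$
\Pi_\tau+L|_{x'=0}+\Pi_y^Ta=O(\epsilon^2d_\epsilon^2).\tag{20}
$$

By (13), $\underline c|e|^2\le C\epsilon^2+C\epsilon|e|$ at this point. Hence, $x/\epsilon$ is bounded and converges to some $X$ along a subsequence. The scaled supergradients $(\Pi_y/\epsilon,\Pi_\tau/\epsilon^2)$ converge to $\nabla\Phi(Y,\tau)$. Dividing (20) by $\epsilon^2$ yields (19). ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\ell^*$ be given by (4).*

*(a) If $0<\ell<\ell^*$, then for all sufficiently small $\epsilon$ the optimal control from each state in $\mathcal S_\ell$ is unique, and $V$ is continuously differentiable on $\mathcal S_\ell$. Moreover, $\epsilon^{-2}V(0,\epsilon Y,\tau)\to W(Y,\tau)$ whenever $W(Y,\tau)<\ell^*$.*

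*(b) If $\ell>\ell^*$, there exists $\underline c>0$ such that, for all sufficiently small $\epsilon$, some state in $\mathcal S_\ell$ has two optimal controls whose initial values differ by at least $\underline c$. The value function is not differentiable at that state. For each such $\epsilon$, every $C^1$ critic that is sufficiently close to $V$, uniformly on $\mathcal S_\ell$, has $\delta\ge\underline c\,\epsilon^2$ at some point of $\mathcal S_\ell$, for every actor.*

*In particular, $\sup\{\ell:V\in C^1(\mathcal S_\ell)\}\to\ell^*$ as $\epsilon\to0$.*

*Proof.* *Step 1: smoothness below $\ell^*$.* Choose $\vartheta\in(0,1)$ with $\ell<\vartheta^2\ell^*$, and let $e$ be an optimal arc from $\mathcal S_\ell$. By (17) and (4), $p(\tau)/\vartheta\in\mathcal K(\tau)$ for all $\tau\ge\tau_0$. Therefore,

$$
Q_x+\varpi^2R+\tfrac{i\varpi}2\Omega(p(\tau),\tau)\succeq(1-\vartheta)(Q_x+\varpi^2R).\tag{21}
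$$

Let $e+\tilde e$ be another optimal arc from $\mathcal S_\ell$ with the same $\tau_0$, and let $\tilde\nu=(\tilde e,\epsilon\tilde x')$. Subtracting the two constraints and using (16) gives $\epsilon|\tilde y'|\le C\sqrt\epsilon\,|\tilde\nu|$.

The difference of the running costs equals the difference of the values of $\mathcal L$, both formed with the costate of $e$, minus $\epsilon p^T\tilde y'$. Expand $\mathcal L$ to second order in $\nu$, which is $O(\sqrt\epsilon)$ on both arcs. By (11) and (18), for any fixed $k>0$,

$$
J(e+\tilde e)-J(e)=\Pi_e(\tau_0)^T\tilde e(\tau_0)+\mathcal Q(\tilde e)+O(\sqrt\epsilon)\|\tilde\nu\|^2,
$$

$$
\mathcal Q(\tilde e)\triangleq\int\big(\tilde e^TQ\tilde e+\epsilon^2\tilde x'^TR\tilde x'+\epsilon p^T\mathcal B(\tilde x,\tilde x')+k\epsilon^2|\tilde y'|^2\big)\,d\tau .
$$

The term containing $k$ can be inserted because it is $O(\epsilon)\|\tilde\nu\|^2$.

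With frozen coefficients, the Fourier symbol of $\mathcal Q$ at frequency $\varpi/\epsilon$ is

$$
Q+\operatorname{diag}\big(\varpi^2R+\tfrac{i\varpi}2\Omega,\ k\varpi^2I\big).
$$

For $|\varpi|$ below a small fixed threshold, $Q$ dominates the indefinite term. Above the threshold, (21) controls the upper block, and a large $k$ absorbs the off-diagonal blocks of $Q$. The symbol is therefore at least $\underline c(1+\varpi^2)I$.

To pass to variable coefficients, extend them by constants to $\tau<\tau_0$, and extend $\tilde e$ by $\exp((\tau-\tau_0)/\epsilon)\tilde e(\tau_0)$. This changes $\mathcal Q$ by $O(\epsilon|\tilde e(\tau_0)|^2)$. Choose functions $\chi_j$ with $\sum\chi_j^2=1$, supports of length $\sqrt\epsilon$, bounded overlap, and $|\chi_j'|\le C\epsilon^{-1/2}$. Then

$$
\sum_j\mathcal Q(\chi_j\tilde e)=\mathcal Q(\tilde e)+O(\epsilon)\|\tilde e\|^2 .
$$

By (16), the coefficients vary by $O(\epsilon^{1/4})$ on each support. Applying Plancherel's theorem to each term and summing gives

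$$
J(e+\tilde e)-J(e)\ge\Pi_e(\tau_0)^T\tilde e(\tau_0)+\underline c\|\tilde\nu\|^2-C|\tilde e(\tau_0)|^2 .
$$

Taking $\tilde e(\tau_0)=0$ proves uniqueness. The inequality also shows that a smooth function touches $V(\cdot,\tau_0)$ from below, so $V$ is differentiable in $e$. All limiting gradients then have the same $e$-component, and $H=0$ determines their $\tau$-component. The supergradient is unique at every point, so $V\in C^1(\mathcal S_\ell)$.

*Step 2: without jumps, the limit is the reduced value.* Let $\ell>0$ be arbitrary. Suppose that

$$
\sup_{\mathcal S_\ell}\operatorname{diam}\mathcal U\to0\tag{22}
$$

along a sequence for which $\Phi_\epsilon\to\Phi$. The claim is that $\Phi=W$ on $\{W<\ell\}$.

Let $h$ be a smooth function on $[0,\infty)$ with $h(0)=0$, $\sup h<\ell$, and slope in $[0,\vartheta]$ for some $\vartheta<1$. Suppose that $\Phi-h(W)<-2\eta<0$ at some point. By Lemma 1, $Y$ is bounded on $\{\Phi<\ell\}$. For every small $\varsigma>0$, the function

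$$
\Phi-h(W)+\varsigma\sqrt{1+\tau^2}
$$

therefore attains a minimum below $-\eta$. At the minimizer, $W>\eta$ and $\Phi<\ell$. In addition, $\Phi$ is differentiable there, since a smooth function touches it from below.

By (14), for a small $\varrho$ and all small $\epsilon$, the ball $|x|\le\varrho\sqrt\epsilon$ over this point lies in $\mathcal S_\ell$. Lemma 5 applies, and (19) and (3) give

$$
0\ge(1-\vartheta)E^TQE-\varsigma\ge\underline c\,(1-\vartheta)\eta-\varsigma .
$$

This is false for small $\varsigma$. Hence, $\Phi\ge h(W)$ for every such $h$, and so $\Phi\ge\min(W,\ell)$. Since $\Phi\le W$, the claim follows. By Step 1, (22) holds for every $\ell<\ell^*$, which completes the proof of (a).

*Step 3: jumps above $\ell^*$.* Let $\ell>\ell^*$. Choose $\tau$ and $\bar p\notin\mathcal K(\tau)$ such that $Y=\frac12P^{-1}\bar p$ satisfies $W(Y,\tau)<\ell$. If (22) held along some sequence, then by Step 2 a limit $\Phi$ would equal $W$ near $(Y,\tau)$. The initial costates $p$ of optimal arcs from $(0,\epsilon Y,\tau)$ would converge to $2PY=\bar p$, contrary to Lemma 4(a). Therefore,

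$$
\liminf_{\epsilon\to0}\ \sup_{\mathcal S_\ell}\operatorname{diam}\mathcal U>0 .
$$

Two optimal velocities $U_1,U_2$ at a state $\zeta$ correspond to controls that differ by $c\,(g^x)^{-1}(U_1-U_2)$, which gives the asserted jump.

By Lemma 3, $U_1$ and $U_2$ arise from two different supergradients, so $V$ is not differentiable at $\zeta$. By (12), their midpoint $\Pi$ satisfies

$$
H(\zeta,\Pi)\ge\tfrac{\epsilon^2}4(U_1-U_2)^T\mathcal R(U_1-U_2).
$$

Since $\Pi$ is a supergradient, there is a smooth $\varphi$ with $\nabla\varphi(\zeta)=\Pi$ such that $V-\varphi$ has a strict local maximum at $\zeta$. If $C^1$ critics $\hat V_j$ converge uniformly to $V$, then $\hat V_j-\varphi$ has local maxima at points $\zeta_j\to\zeta$. At these points, $\delta\ge cH(\zeta_j,\nabla\varphi(\zeta_j))$ for every actor, and the right side tends to $cH(\zeta,\Pi)$. This proves (b). ∎

**Remark 1.** Part (b) does not depend on the basis functions, the sample points, or the update laws. It does not prevent a smooth policy from stabilizing the vehicle or from having a cost close to the optimum. It shows that, above the critical level, no enlargement of a smooth basis can make both the reconstruction error and the Bellman error arbitrarily small.

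## VI. Examples

For the unicycle with the weights of Section IV, $p\in\mathcal K$ means that

$$
(\alpha^2+\varpi^2)(\beta^2+\varpi^2)\ge\varpi^2p^2/4\qquad\forall\varpi\in\mathbb R.
$$

The binding frequency is $\varpi=\sqrt{\alpha\beta}$, so

$$
\mathcal K=[-2\mu,2\mu],\qquad\ell^*=(\alpha+\beta)^2\inf_\tau N(\tau).
$$

The virtual target law does not appear. Thus, the law in [1], with any fixed gain $k_1$, has the same critical level as trajectory tracking.

At $x=0$, (7) reduces to a Huber function:

$$
V_0=\begin{cases}y^2/N,&|y|\le y^*,\\[2pt]2\epsilon\mu|y|-\epsilon^2\mu^2N,&|y|\ge y^*,\end{cases}\qquad y^*\triangleq\epsilon\mu N(\tau).
$$

Hence, by Theorem 1, the quadratic value $W$ overestimates the optimal cost by an unbounded factor when $\epsilon\ll|y|\ll1$.

The formula also locates the jumps. For $|Y|>\mu N(\tau)$, Theorem 1 gives $\Phi=2\mu|Y|-\mu^2N$. By (6), the minimum over $X$ of the left side of (19) is $\gamma^2(Y^2-\mu^2N^2)>0$. Lemma 5 then shows that, for every such $(Y,\tau)$, every $\varrho>0$, and all small $\epsilon$, there is a state with two optimal controls at which $|x|\le\varrho\sqrt\epsilon$ and $y-s\theta/2=\epsilon Y$.

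In the notation of [1], a state weight $qI$ and a control weight $I$ correspond to $\epsilon=q^{-1/2}$. For constant speed and curvature,

$$
y^*=2v_{des}\sqrt{\frac{1+\kappa^2}{q}} .
$$

Increasing the state weight therefore shrinks the region in which the value function is smooth. A change of time scale shows that decreasing $v_{des}$ and $k_1$ in proportion has the same effect.

As a second example, consider a kinematic car of unit wheelbase that follows a straight path at constant desired speed $v$. Its inputs are the speed correction and the rate of the steering angle $\phi$, so that $x=(s,\phi)$ and

$$
\dot y=(v+v_e)\sin\theta,\qquad\dot\theta=(v+v_e)\tan\phi .
$$

For $Q=I$ and $R=I$, the reduced problem is a double integrator in $(y,\theta)$, and

$$
P=\frac1v\begin{bmatrix}\sqrt3&1\\1&\sqrt3\end{bmatrix},\qquad\mathcal K=\{p:|p_\theta|\le4\},\qquad\ell^*=\frac{4v}{\sqrt3}.
$$

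## VII. Conclusion

The region in which an optimal path-following value function is continuously differentiable has been determined in the cheap control limit, for smooth control-affine systems with uniformly bounded data and a uniformly controllable linearization. Smoothness persists until the costate of the reduced linear quadratic problem violates a frequency-domain bound set by the Lie brackets of the inputs. Beyond that level, the optimal policy is discontinuous. For the unicycle with diagonal weights, one scalar Riccati equation and formula (7) approximate the value function on both sides of the transition.

The results are asymptotic, and the proofs do not give a numerical bound on how small $\epsilon$ must be. The virtual target law is held fixed, so gains that grow as $\epsilon\to0$ and exact projection onto the path are not covered. Whether such laws enlarge the smooth region remains open, as does an explicit analogue of (7) for other vehicles.
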